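# FUNCTIONAL CLASSIFICATION WITH WAVELETS: THE EXACT PRICE OF SELECTING A RULE

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random curve and $Y$ a binary label. Berlinet, Biau, and Rouvière rank the wavelet coefficients of $X$ on a training sequence, and then choose a dimension and a classifier by minimizing the error on $m$ validation pairs. We give the sharp form of their oracle inequality. For the same classifier, the leading term of the remainder is $(32m\log 2)^{-1/2}\int_0^\infty\varphi(t)t^{-3/2}\,dt$, where $\varphi$ is a concave majorant of the Vapnik–Chervonenkis entropy of the candidate rules. For every entropy profile with a finite integral, this quantity is asymptotically the minimax excess risk, constant included, even among methods that reuse the training data. For a collection of VC dimension $V$, the remainder is always below $3\sqrt{V/m}$, and it is below $1.5\sqrt{V/m}$ when $m/V$ is large. The proof replaces chaining by an entropy inequality for randomly revealed coordinates.

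*AMS 2000 subject classifications:* Primary 62H30; secondary 62C20, 60E15.

*Keywords and phrases:* classification, wavelets, data-splitting, oracle inequality, VC entropy, Rademacher averages, exact minimax constant.

## 1. Introduction.

**1.1. *Functional classification.*** A curve is usually classified through finitely many of its coefficients in some basis, and the data must decide how many to keep and which rule to apply. Biau, Bunea, and Wegkamp [3] treated this problem for Fourier coefficients and nearest neighbors. Berlinet, Biau, and Rouvière [2] used wavelets, ranked them by empirical energy, and allowed arbitrary collections of rules. Their Theorem 2.1 compares the selected rule with the best candidate. Its remainder is about $\sqrt{32\log \mathbb S(2m)/m}$, where $\mathbb S$ is the shatter coefficient of the collection.

This remainder can be reduced in two known ways. The first keeps the logarithm of the number of labelings and lowers the constant (Devroye [6], Massart [16]). Cesa-Bianchi *et al.* [4] reach the constant $1/\sqrt2$ with a randomized rule lying outside the collection. The second is chaining, which replaces $\log\mathbb S$ by the VC dimension $V$ (Dudley [9], Talagrand [22], Haussler [13]). It removes a logarithm, but its constants are large. For instance, a recent explicit computation bounds the Rademacher average by $35\sqrt{V/m}$ [24], whereas the asymptotic lower bound of Kontorovich and Pinelis [15] for the excess risk is about $0.17\sqrt{V/m}$.

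The present paper goes beyond these results in three respects.

- We prove an inequality for the classifier of [2] that has both advantages. Its leading term never exceeds $\sqrt{\log\mathbb S(m)/(2m)}$, and never exceeds $1.5\sqrt{V/m}$.
- We show that this term is asymptotically exact for every concave entropy profile with a finite integral. To our knowledge, an exact constant was previously available only for collections constrained by their cardinality.
- The lower bound covers all rules built from both sequences. In its range of sample sizes, neither aggregation nor cross-validation improves on simple data-splitting in the worst case.

Low noise permits faster rates; see Fromont and Tuleau [11], Hanneke, Wang, and Xu [12], and Mathiasen, Qian, and Zhivotovskiy [17]. Those results concern orders of magnitude and are complementary to ours, which put no restriction on the noise.

Subsection 1.2 fixes the notation. Section 2 contains the oracle inequality, its proof and two examples. Section 3 proves that it is optimal.

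**1.2. *Automatic pattern recognition.*** We use the framework of Devroye [7]. The pairs $(X_i,Y_i)$, $1\le i\le n+m$, are independent copies of $(X,Y)\in L_2([0,1])\times\{0,1\}$. The first $n$ form the *training sequence* and determine a collection $\mathbf D_n$ of classifiers. The last $m$ form the *validation sequence*.

For $g\in\mathbf D_n$, let $L_n(g)$ be its probability of error given the training sequence, and let $\hat L_{n,m}(g)$ be its frequency of errors on the validation sequence. For a rule that uses all the data, $L_{n+m}$ denotes the probability of error given these data. The Bayes error is $L^*$, and $\mathbf E_n$ is expectation given the training sequence. For measurability, we assume as usual that every member of $\mathbf D_n$ is a pointwise limit of members of one countable subcollection.

Suppose that $\hat g$ minimizes $\hat L_{n,m}$ over $\mathbf D_n$. Since $\mathbf E_n\hat L_{n,m}(\hat g)\le L_n(g)$ for every $g\in\mathbf D_n$,

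$$\mathbf E_n\{L_{n+m}(\hat g)\}-\inf_{g\in\mathbf D_n}L_n(g)\le\Delta_n:=\mathbf E_n\sup_{g\in\mathbf D_n}\{L_n(g)-\hat L_{n,m}(g)\}.\tag{1.1}$$

Let $N_n(x_1,\dots,x_t)$ be the number of distinct vectors $(g(x_1),\dots,g(x_t))$, $g\in\mathbf D_n$. Its maximum is the shatter coefficient $\mathbb S_n(t)$. The *VC entropy* is

$$H_n(t)=\mathbf E_n\log N_n(X_1',\dots,X_t'),\qquad H_n(0)=0,$$

where the $X_i'$ are fresh copies of $X$. The function $H_n$ is nondecreasing and subadditive, and $H_n(t)\le\log\mathbb S_n(t)\le t\log2$.

## 2. Dimension reduction for classification.

We keep the procedure of [2] unchanged. Let $(\psi_j)$ be an orthonormal wavelet basis, let $X_{ij}=\langle X_i,\psi_j\rangle$, and fix a resolution level $J$.

**First**, a collection $\mathbf D_n^{(d)}$ of rules on $\mathbb R^d$ is given for each $d\le2^J$. **Second**, the indices $j\le2^J$ are ranked by decreasing value of $\sum_{i\le n}X_{ij}^2$, and the rules in $\mathbf D_n^{(d)}$ are trained and applied on the first $d$ ranked coefficients. We let $\mathbf D_n$ be the union over $d$ of the resulting classifiers. **Third**, $\hat g$ minimizes the validation error over $\mathbf D_n$. The Bayes error based on the first $2^J$ coefficients is denoted by $L^*_{2^J}$.

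For a nonnegative function $\varphi$, put

$$r_m(\varphi)=\frac1{\sqrt{32\,m\log2}}\int_0^\infty\frac{\varphi(t)}{t^{3/2}}\,dt.$$

Let $\varphi_n$ be the least concave nondecreasing function on $[0,\infty)$ such that $\varphi_n(t)\ge H_n(t)$ for $t=0,\dots,m$. Set $r_{n,m}=r_m(\varphi_n)$.

**THEOREM 2.1.** *There is a universal constant $C$ such that, for every distribution of $(X,Y)$, all collections $\mathbf D_n^{(d)}$, all $n,m,J$ and all $\delta\in(0,1]$,*

$$\begin{aligned}\mathbf E\{L_{n+m}(\hat g)\}-L^*\le{}&L^*_{2^J}-L^*+\mathbf E\Big\{\inf_{g\in\mathbf D_n}L_n(g)\Big\}-L^*_{2^J}\\&+\mathbf E\min\Big\{2r_{n,m},\ (1+\delta)r_{n,m}+\frac{C\,H_n(m)}{\delta^4m}\Big\}.\end{aligned}$$

*More precisely, the minimum bounds $\Delta_n$ for every training sequence.*

To compare this with [2], note that direct integration gives

$$r_m(\varphi)=\sqrt{\frac{sw}{2m}}\qquad\text{when }\varphi(t)=\min(s,\ wt\log2).\tag{2.1}$$

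The function $\varphi_n$ lies below both $\min(H_n(m),t\log2)$ and $H_n(m)\min(1,t)$. Therefore

$$r_{n,m}\le\sqrt{\frac{H_n(m)}{2m}}\qquad\text{and}\qquad r_{n,m}\le\frac{H_n(m)}{\sqrt m}.\tag{2.2}$$

The remainder in [2] exceeds $2\mathbf E\sqrt{8\log(4\mathbb S_n(2m))/m}$, and hence $8\mathbf E\,r_{n,m}$. Thus Theorem 2.1 is stronger in every case. The examples below show that the gain can be unbounded.

The proof rests on the next lemma. Write $\operatorname{Ent}$ for Shannon entropy. Let $\nu$ be the measure on $(0,1]$ with density $\frac12p^{-3/2}$ and an additional unit mass at $1$. For $0<x\le1$,

$$\nu([x,1])=\frac1{\sqrt x},\qquad\int_{(0,x)}p\,d\nu(p)=\sqrt x,\qquad\int p\,d\nu(p)=2.\tag{2.3}$$

**LEMMA 2.1.** *Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with parameter $\theta\in(0,1/2]$. Let $h$ be a random vector in $\{-1,1\}^N$, which may depend on them in any way. Let $e(p)$ be the average of $\operatorname{Ent}((h_j)_{j\in S})$ over sets $S$ containing each index independently with probability $p$, and put $Q=\int e\,d\nu$.*

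*(i) If $\theta=1/2$, then*
$$\mathbf E\sum_{i=1}^N(2\xi_i-1)h_i\le\frac Q{\sqrt{2\log2}}.$$

*(ii) In general,*
$$\mathbf E\sum_{i=1}^N(\xi_i-\theta)h_i\le\sqrt{\frac{\theta(1+\theta)}{2\log2}}\;Q+\frac{9\,e(1)}{\theta^3}.$$

Several ingredients have antecedents. Selection bias is bounded by mutual information in Xu and Raginsky [23] and Steinke and Zakynthinou [21], and at several scales in Asadi, Abbe, and Verdú [1]. The effect of revealing random labels is studied by Haussler, Kearns, and Schapire [14] and Montanari [18]. Entropies of random restrictions are used by Samorodnitsky [20], and Gaussian widths are represented as integrals over noise levels by Pathak and Zhivotovskiy [19]. The new step is to pair the two terms of the telescoping identity (2.4), which loses nothing in the leading constant.

**Proof** Let $\operatorname{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws. Its second derivative in $x$ is $1/(x(1-x))$, so that

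$$\operatorname{kl}(x,y)\ge2(x-y)^2\qquad\text{and}\qquad\operatorname{kl}(x,y)\ge\frac{(x-y)^2}{2\max(x,y)}.$$

A random sign with mean $u$ has entropy $\log2-\sum_{k\ge1}u^{2k}/(2k(2k-1))$, which is at least $(1-u^2)\log2$.

*Step 1: telescoping.* Let $U=(U_1,\dots,U_N)$ be independent uniform variables on $[0,1]$, independent of $(\xi,h)$. Define

$$A_i(p)=\operatorname{Ent}\big((h_j:j\ge i,\ U_j\le p)\,\big|\,U,\xi_1,\dots,\xi_{i-1}\big).$$

Then $A_1=e$ and $A_{N+1}=0$. Hence the numbers $q_i=\int(A_i-A_{i+1})\,d\nu$ sum to $Q$.

Fix $i$. Let $\mathcal G_p$ be generated by $(U_j)_{j>i}$, $(\xi_j)_{j<i}$ and $(h_j:j>i,\ U_j\le p)$. To pass from $A_i$ to $A_{i+1}$, we first remove $h_i$, which is present with probability $p$, and then condition on $\xi_i$. Since $\xi_i$ is independent of $U$ and $(\xi_j)_{j<i}$, the chain rule gives

$$A_i(p)-A_{i+1}(p)=p\operatorname{Ent}(h_i\mid\mathcal G_p)+\mathbf E\operatorname{kl}\big(\mathbf E[\xi_i\mid\mathcal G_p],\theta\big).\tag{2.4}$$

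*Step 2: two martingales.* Put $T=N-i$, and let $p_1<\dots<p_T$ be the ordered values of $(U_j)_{j>i}$. For $0\le t\le T$, let $\mathcal H_t$ be generated by $(U_j)_{j>i}$, $(\xi_j)_{j<i}$, and the signs $h_j$ attached to $p_1,\dots,p_t$. Let $\mathcal H_{T+1}$ contain $\xi_i$ and $h_i$ as well. All the $p_t$ are $\mathcal H_0$-measurable. Set

$$b_t=\mathbf E[\xi_i\mid\mathcal H_t],\qquad u_t=\mathbf E[h_i\mid\mathcal H_t],\qquad\kappa_t=\operatorname{kl}(b_t,b_{t-1}),$$

and write $db_t=b_t-b_{t-1}$ and $du_t=u_t-u_{t-1}$.

We have $b_0=\theta$. The function $\operatorname{kl}(\cdot,\theta)-\operatorname{kl}(\cdot,b_{t-1})$ is affine when $0<b_{t-1}<1$, and otherwise $b_t=b_{t-1}$. It follows that the last term of (2.4) equals $\mathbf E\sum_{t\le T}\kappa_t\mathbf 1_{[p_t\le p]}$. By orthogonality of martingale increments,

$$\operatorname{Ent}(h_i\mid\mathcal G_p)\ge(\log2)\,\mathbf E\Big\{\sum_{t\le T}(du_t)^2\mathbf 1_{[p_t>p]}+1-u_T^2\Big\}.$$

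Integrating (2.4) and using (2.3), we obtain

$$q_i\ge\mathbf E\sum_{t\le T}\Big\{\frac{\kappa_t}{\sqrt{p_t}}+(\log2)\sqrt{p_t}\,(du_t)^2\Big\}+2(\log2)\,\mathbf E(1-u_T^2).$$

The arithmetic-geometric mean inequality eliminates $p_t$. Since $2\log2>1$,

$$\frac{q_i}{\sqrt{2\log2}}\ge\mathbf E\sum_{t\le T}\sqrt{2\kappa_t}\,|du_t|+\mathbf E(1-u_T^2).\tag{2.5}$$

On the other hand,

$$\mathbf E(\xi_i-\theta)h_i=\mathbf E\sum_{t=1}^{T+1}db_t\,du_t,\tag{2.6}$$

and the last summand satisfies

$$\mathbf E[db_{T+1}du_{T+1}\mid\mathcal H_T]=\mathbf E[\xi_i(h_i-u_T)\mid\mathcal H_T]\le\mathbf E[(h_i-u_T)_+\mid\mathcal H_T]=\frac{1-u_T^2}2.\tag{2.7}$$

*Step 3: proof of (i).* We have $2|db_t|\le\sqrt{2\kappa_t}$. By (2.5)–(2.7), $2\mathbf E(\xi_i-\frac12)h_i\le q_i/\sqrt{2\log2}$. Summing over $i$ proves (i).

*Step 4: proof of (ii).* Let $\theta'=\theta(1+\theta)$. Let $\tau$ be the first $t\le T$ with $b_t>\theta'$, and put $\tau=T+1$ if there is none. We split the sum in (2.6) at $\tau$.

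For $t<\tau$, both $b_{t-1}$ and $b_t$ are at most $\theta'$, so $|db_t|\le\sqrt{2\theta'\kappa_t}$. By (2.5), these terms contribute at most $\sqrt{\theta'/(2\log2)}\,q_i$.

On $[\tau\le T]$, the term $t=\tau$ is at most $2$. The sum of the later terms has conditional expectation $\operatorname{Cov}(\xi_i,h_i\mid\mathcal H_\tau)\le1$. On $[\tau=T+1]$, which belongs to $\mathcal H_T$, we use (2.7). Thus the terms $t\ge\tau$ contribute at most

$$3\,\mathbf P\{\tau\le T\}+\tfrac12\mathbf E(1-u_T^2).\tag{2.8}$$

The sequence $\operatorname{kl}(b_t,\theta)$ is a nonnegative submartingale, and $\operatorname{kl}(\theta',\theta)\ge\theta^3/3$. Doob's inequality gives

$$\mathbf P\{\tau\le T\}\le3\theta^{-3}\,\mathbf E\operatorname{kl}(b_T,\theta).$$

By (2.4) with $p=1$, the quantity (2.8) is therefore at most $9\theta^{-3}(A_i(1)-A_{i+1}(1))$. Summing over $i$ proves (ii). ■

**Proof of Theorem 2.1** By (1.1), it is enough to bound $\Delta_n$. Fix the training sequence, and abbreviate $H=H_n$ and $r=r_{n,m}$. By monotone convergence, we may restrict the supremum to a finite subcollection, whose entropy is still at most $H$.

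For $Z=(X,Y)$, put $f_g(Z)=1-2\cdot\mathbf 1_{[g(X)\ne Y]}$. Let $P$ be the law of $Z$ and $P_m$ the empirical measure of $m$ copies. Then

$$2\Delta_n=\mathbf E\max_g(P_m-P)f_g.$$

We shall apply Lemma 2.1 conditionally on independent copies $Z_1,\dots,Z_N$ of $Z$, with $h_i=f_{\tilde g}(Z_i)$ for a random member $\tilde g$ of the collection. Entropy is at most the logarithm of the number of possible values. Hence $\mathbf E\,e(p)\le\mathbf E H(B)$, where $B$ is binomial with parameters $N$ and $p$. If $H(t)\le\varphi_n(t)+ct$ for $0\le t\le N$, Jensen's inequality and the monotonicity of $\varphi_n$ give

$$\mathbf EQ\le\frac12\int_0^\infty\frac{\varphi_n(Np)}{p^{3/2}}\,dp+2cN=r\sqrt{8mN\log2}+2cN.\tag{2.9}$$

Take first $N=m$ and $c=0$. For independent symmetric signs $\varepsilon_i$, Lemma 2.1(i) applied to a maximizer yields

$$\mathbf E\max_g\sum_{i=1}^m\varepsilon_if_g(Z_i)\le2mr.\tag{2.10}$$

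By symmetrization, $2\Delta_n$ is at most $2/m$ times the left-hand side. This proves $\Delta_n\le2r$.

To remove the factor $2$, we use a large ghost sample, an idea due to Devroye [6]. Let $K=\lceil3/\delta\rceil$, $\theta=1/K$ and $N=Km$. Take an infinite sequence $(Z_i)$ and an independent infinite Bernoulli$(\theta)$ sequence $(\xi_i)$. Let $\tilde g$ maximize $(P_m-P)f_g$ on the sample formed by the first $m$ points with $\xi_i=1$. Ties are broken by a fixed order on the collection.

Put $\alpha=\mathbf E\,Pf_{\tilde g}$. By symmetry, $\mathbf E[f_{\tilde g}(Z_i)\mid\xi]$ equals $\alpha+2\Delta_n$ when $i$ is one of these $m$ indices. It equals $\alpha$ otherwise. With $M=\sum_{i\le N}\xi_i$, it follows that

$$\mathbf E\sum_{i\le N}(\xi_i-\theta)f_{\tilde g}(Z_i)=2\Delta_n(1-\theta)\,\mathbf E\min(M,m).$$

Moreover, $\mathbf E\min(M,m)=m-\frac12\mathbf E|M-m|\ge m-\sqrt m/2$.

Subadditivity gives $H(N)\le KH(m)$, and also $H(t)\le\varphi_n(t)+tH(m)/m$ for every $t$. Lemma 2.1(ii) and (2.9) now imply

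$$2\Delta_n(1-\theta)\Big(m-\frac{\sqrt m}2\Big)\le2mr\sqrt{1+\theta}+(2K+9K^4)H(m).$$

Finally, $\sqrt{1+\theta}/(1-\theta)\le1+3\theta\le1+\delta$, and $(1-1/(2\sqrt m))^{-1}\le1+1/\sqrt m$. Since $r/\sqrt m\le H(m)/m$ by (2.2), the second bound follows. ■

**COROLLARY 2.1.** *Suppose that $\mathbf D_n$ has VC dimension at most $V\ge1$, and let*

$$c_*=\sqrt{\frac2{\log2}}\,\log(1+\sqrt2)=1.4971\ldots$$

*Then $r_{n,m}\le c_*\sqrt{V/m}$. Consequently,*

$$\mathbf E_n\{L_{n+m}(\hat g)\}-\inf_{g\in\mathbf D_n}L_n(g)\le2c_*\sqrt{\frac Vm}<3\sqrt{\frac Vm}.$$

*As $m/V\to\infty$, the factor $2c_*$ may be replaced by $c_*+o(1)$, uniformly over collections and distributions.*

**Proof** Let $\varphi(t)=t\log2$ for $t\le2V$, and let

$$\varphi(t)=V\log\frac tV+(t-V)\log\frac t{t-V}\qquad\text{for }t\ge2V.$$

Sauer's lemma and the entropy bound for binomial sums ([8], Chapter 13) give $\log\mathbb S_n(t)\le\varphi(t)$. The function $\varphi$ is increasing, concave and continuously differentiable, with $\varphi''(t)=-V/(t(t-V))$ for $t>2V$. Two integrations by parts give

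$$\int_0^\infty\frac{\varphi(t)}{t^{3/2}}\,dt=4\int_{2V}^\infty\frac{V\,dt}{\sqrt t\,(t-V)}=8\sqrt V\log(1+\sqrt2).$$

This is the bound on $r_{n,m}$. For the last assertion, observe that $H_n(m)/m\le(V/m)\log(em/V)=o(\sqrt{V/m})$, and let $\delta$ tend to zero slowly. ■

The second-order term disappears if randomized rules are allowed.

**COROLLARY 2.2.** *There is a randomized rule $\bar g$ such that, for all $m$,*

$$\mathbf E_n\{L_{n+m}(\bar g)\}\le\inf_{g\in\mathbf D_n}L_n(g)+r_{n,m+1}.$$

**Proof** We use a result of Cover [5] and Cesa-Bianchi *et al.* [4]. For every nonempty $A\subset\{-1,1\}^N$, there is a randomized strategy for predicting signs one after another whose expected number of mistakes, on any sequence $y$, is at most

$$\min_{a\in A}\#\{i:a_i\ne y_i\}+\frac12\mathbf E\max_{a\in A}\sum_i\varepsilon_ia_i.$$

Following [4], insert the new curve at a uniformly random position among the validation curves. Let $A$ be the set of labelings of these $N=m+1$ curves by $\mathbf D_n$, coded as signs, and run the strategy up to that position. The probability of error is the expected number of mistakes on $N$ independent pairs, divided by $N$. The result follows from (2.10), with $m+1$ in place of $m$. ■

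**Example 1: Linear rules.** Let $\mathbf D_n^{(d)}$ consist of all half-space rules using at most $D$ leading ranked coefficients. Then $V\le D+1$, and the remainder is below $3\sqrt{(D+1)/m}$. For fixed $D$, the remainder of [2] is larger by a factor of order $\sqrt{\log m}$. With $D=9$ and $m=10^4$, the two bounds are about $0.095$ and $0.50$.

**Example 2: Binary tree classifiers.** Consider all trees with at most $k$ cuts perpendicular to the axes. There are at most $3^{2k+1}$ choices for the shape and the leaf labels. On $t$ points, each cut can act in at most $2^J(t+1)$ ways. Thus $H_n(t)\le k\log(54\cdot2^Jt)$ for $t\ge1$.

Let $t_0$ be the larger solution of $t\log2=k\log(54\cdot2^Jt)$, and put $s=t_0\log2$. We use the concave majorant equal to $t\log2$ up to $t_0$ and to $s+k\log(t/t_0)$ afterwards. As $2^Jk\to\infty$, it gives

$$r_{n,m}\le\frac{s+k}{\sqrt{2ms}}=(1+o(1))\sqrt{\frac{k\log(2^Jk)}{2m}},$$

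uniformly in $n$ and $m$. The term $\log(n+2m)$ of [2] is no longer present.

## 3. Optimality.

**3.1. *The exact minimax risk.*** Call $\varphi$ a *profile* if it is concave, nondecreasing and not identically zero, satisfies $0\le\varphi(t)\le t\log2$, and has $r_1(\varphi)<\infty$. Define

$$R_{n,m}(\varphi)=\sup_{(\mu,\mathbf D_n)}\ \inf_{\tilde g}\ \sup_\eta\Big[\mathbf E\{L_{n+m}(\tilde g)\}-\mathbf E\Big\{\inf_{g\in\mathbf D_n}L_n(g)\Big\}\Big].$$

The first supremum is over laws $\mu$ of $X$ and collections such that $H_n(t)\le\varphi(t)$ for every integer $t$ and every training sequence. The last is over all functions $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. The rule $\tilde g$ may be randomized, may know $\mu$, and may use the $n+m$ pairs in any way.

To let the complexity grow while keeping its shape, put $\varphi^{(v)}(t)=v\varphi(t/v)$.

**THEOREM 3.1.** *Let $\varphi$ be any profile. If $v\to\infty$, $m/v\to\infty$ and $n/(mv)\to0$, then*

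$$R_{n,m}(\varphi^{(v)})\sim r_m(\varphi^{(v)})=\sqrt{\frac v{32\,m\log2}}\int_0^\infty\frac{\varphi(t)}{t^{3/2}}\,dt,$$

*and the selected rule $\hat g$ attains this value.*

The condition on $n$ holds in particular when the two sequences have comparable lengths.

The upper bound follows from Theorem 2.1. Indeed, $2\varphi(t)/\sqrt t\le\int_t^\infty\varphi(x)x^{-3/2}dx\to0$. Hence $H_n(m)/m\le(v/m)\varphi(m/v)=o(\sqrt{v/m})$, and we may let $\delta$ tend to zero slowly. The lower bound is proved next.

**3.2. *A least favorable problem.*** The construction adapts the change-of-measure and list-decoding arguments of channel coding (see Elias [10]). The training sequence will be long enough to put the best rule on a short list. The entire sample will be too short to identify it.

**Proof of the lower bound** Fix $\epsilon\in(0,1/3)$. Interpolate $\varphi$ linearly on a finite grid starting at zero, and extend the interpolant by a constant. By dominated convergence, the grid can be chosen so that the resulting function $\chi\le\varphi$ satisfies $r_1(\chi)\ge(1-\epsilon)r_1(\varphi)$. Decomposing $\chi$ according to its changes of slope gives

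$$\chi(t)=\sum_{l=1}^{l_0}\min(s_l,\ w_lt\log2),\qquad s_l,w_l>0,\qquad\sum_lw_l\le1.$$

*The distributions.* Code the labels as signs. Let $D(a)=\operatorname{kl}((1+a)/2,1/2)$, so that $D(a)\sim a^2/2$ as $a\to0$. Put

$$a_l=\sqrt{\frac{2(1-3\epsilon)vs_l}{mw_l}},\qquad M_l=\big\lceil\exp\{nw_lD(a_l)+(1-\epsilon)vs_l\}\big\rceil.$$

Note that $a_l\to0$. With probability $w_l$, the observation falls in block $l$ and is a uniform point $x$ of $\{-1,1\}^{M_l}$. Its label then has conditional mean $a_lx_{j_l}$, where $j_l\le M_l$ is an unknown index. Any remaining mass is put on one point with label $+1$. We draw the indices $j_l$ independently and uniformly, and bound the average excess risk from below.

The feature space is finite, so we may identify it with a set of nonzero multiples of $\psi_1$. The ranking then puts $\psi_1$ first, and every rule below is a rule on the leading coefficient.

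*The collection.* For block $l$ and $j\le M_l$, let $\Lambda_{l,j}(k)$ be the product of $1+a_lyx_j$ over those of the first $k$ pairs $(x,y)$ that fall in this block. The list of block $l$ consists of the $\min(M_l,\lfloor e^{vs_l}\rfloor)$ indices with the largest values of $\Lambda_{l,j}(n)$. A member of $\mathbf D_n$ chooses an index $j$ from each list and predicts $x_j$ on that block. It predicts $+1$ at the remaining point.

If $t_l$ of $t$ points fall in block $l$, the number of labelings is at most $\prod_l\min(e^{vs_l},2^{t_l})$. By Jensen's inequality, $H_n(t)\le v\chi(t/v)\le\varphi^{(v)}(t)$, so the collection is admissible.

Fix a block and drop the subscript $l$. Write $j_*$ for its true index. The variable $\log\Lambda_{j_*}(k)$ is a sum of $k$ independent terms, each with mean $wD(a)$ and variance $O(v/m)$. For $k\le n+m$, its variance is $o(v^2)$. Chebyshev's inequality gives

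$$\log\Lambda_{j_*}(n)=\log M-(1-\epsilon)vs+o_P(v),\tag{3.1}$$

$$\log\Lambda_{j_*}(n+m)=\log M-2\epsilon vs+o_P(v).\tag{3.2}$$

*The list contains the true index.* By (3.1), $\Lambda_{j_*}(n)$ exceeds $Me^{-(1-\epsilon/2)vs}$ with probability tending to one. For $j\ne j_*$, we have $\mathbf E\Lambda_j(n)=1$. The expected number of other indices exceeding this level is thus at most $e^{(1-\epsilon/2)vs}=o(e^{vs})$. By Markov's inequality, $j_*$ is on the list with probability tending to one.

On the block, the rule $x_{j_*}$ has error $(1-a)/2$, and every other coordinate has error $1/2$. The block therefore contributes

$$\frac w2-(1-o(1))\frac{wa}2\tag{3.3}$$

to the expected error of the best member of $\mathbf D_n$.

*No rule correlates with the true coordinate.* Let $\tilde g$ be any rule. Given the data and its internal randomization, let $c_j$ be the mean of $\tilde g(x)x_j$ over the block. The block contributes $w(1-ac_{j_*})/2$ to the error of $\tilde g$. Bessel's inequality gives $\sum_jc_j^2\le1$. For $\beta>0$, at most $\beta^{-2}$ indices can therefore satisfy $c_j>\beta$.

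Let $\mathbf E_0$ refer to the experiment in which the labels of this block are fair coins, the other blocks being unchanged. Relative to it, the data have density $\Lambda_j=\Lambda_j(n+m)$ when $j_*=j$. With $\lambda=Me^{-\epsilon vs}$,

$$\begin{aligned}\mathbf E\,c_{j_*}&\le\beta+\mathbf P\{\Lambda_{j_*}>\lambda\}+\frac1M\sum_j\mathbf E_0\big\{\Lambda_j\mathbf 1_{[\Lambda_j\le\lambda,\ c_j>\beta]}\big\}\\&\le\beta+\mathbf P\{\Lambda_{j_*}>\lambda\}+\beta^{-2}e^{-\epsilon vs}.\end{aligned}$$

The probability tends to zero by (3.2). Since $\beta$ is arbitrary, $\mathbf E\,c_{j_*}\le o(1)$, uniformly in $\tilde g$.

Comparing with (3.3), summing over the blocks and using (2.1), we obtain

$$R_{n,m}(\varphi^{(v)})\ge(1-o(1))\sum_l\frac{w_la_l}2=(1-o(1))\sqrt{(1-3\epsilon)v}\;r_m(\chi).$$

Letting $\epsilon\to0$ completes the proof. ■

Theorem 3.1 determines the constant under an entropy constraint. It does not determine it under a constraint on the VC dimension alone. With $\varphi(t)=\min(t,1)\log2$ and $v=V$, the construction has at most $2^V$ rules. The worst-case coefficient of $\sqrt{V/m}$ therefore lies asymptotically between $\sqrt{(\log2)/2}=0.5887\ldots$ and $c_*=1.4971\ldots$, and we leave its exact value open. Since Sauer's bound is itself a rescaled profile, any improvement of $c_*$ must use more than that bound on the entropy.
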